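# Single-Sample Sanger's Type Systems for Canonical Variate Analysis: An Obstruction and Its Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanger's rule extracts ordered principal components from one sample at a time, and its stability does not depend on the conditioning of the data. This paper asks whether canonical variate analysis admits a rule of the same kind. The data are assumed to have a nonsingular covariance and simple, positive leading canonical correlations.

Suppose that $p\ge2$ pairs are wanted and that each set has at least $2p+1$ variables. It is shown that no time-invariant Hebbian network with $p$ pairs of linear outputs has, for all data, exactly the desired equilibria exponentially stable. This holds whatever smooth nonlinearities and lateral circuit are used.

A single-sample Sanger's type system is then constructed which removes the obstruction, using either a prior bound on the condition number or $p-1$ scalar states driven by the input power. It converges to the ordered canonical directions and correlations from almost every initial state, on every sequence whose sample covariance converges to such a matrix. When $p$ is smaller than both dimensions, $p-1$ is the least number of auxiliary states in a general class of systems that are linear in the covariances and have the stability property above.

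**Keywords:** canonical correlation analysis, Sanger's rule, Hebbian learning, global convergence, Liapunov stability, stochastic approximation

## 1 Introduction

Canonical correlation analysis (CCA) relates two zero-mean random vectors $U\in\mathbb R^n$ and $V\in\mathbb R^m$, $m\le n$, through the matrices
$$A=E\{UV^T\},\qquad B=E\{UU^T\},\qquad C=E\{VV^T\}.$$
The canonical correlations $\rho_1\ge\dots\ge\rho_m$ are the largest eigenvalues of the pencil $(F,G)$, where
$$F=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad G=\begin{bmatrix}B&0\\0&C\end{bmatrix}.$$
The two blocks of the $j$th eigenvector are the $j$th canonical vectors. An adaptive method should learn the first $p$ pairs without storing $A$, $B$ or $C$.

For principal components this is done by the rules of Oja [2] and Sanger [3]. Hasan and Hasan [1] proposed inverse-free analogues for CCA, and related generalized eigenvector flows appear in [4], [5]. These systems contain terms such as $Bx\,y^TA^Tx$. Such a term is quadratic in the distribution, so it is not the mean of any single-sample update. The Liapunov derivatives in [1] are also evaluated in the metric defined by $B$ and $C$, which amounts to inserting their inverses.

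Later methods use additional resources. The method of [6] uses two independent batches, and that of [7] maintains full covariance estimates. Gen-Oja [8] finds one pair from independent samples, with an auxiliary vector on a second time scale. The method of [9] finds $p$ pairs with independent minibatches, auxiliary vectors and a lower bound on the spectrum of $G$. There are also single-sample networks with Lagrange multipliers or lateral weights [10], [11]. For principal subspaces, a network with lateral weights was recently proved globally stable [12].

In this paper, three results on single-sample rules for CCA are proved. The terms are defined in Section 2.

1. If $p\ge2$ and $m\ge2p+1$, no Hebbian rule is selective for all bounded admissible data. Either it has a stable wrong equilibrium for some data, or, along an explicit family of ill-conditioned data, each exponentially stable equilibrium becomes unstable (Theorem 2).
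2. If $p<m$, a covariance-linear system, which may measure the input power, needs at least $p-1$ auxiliary scalar states to be selective (Theorem 3).
3. An explicit covariance-linear system with $p-1$ auxiliary states is selective and converges from almost every initial state. So does its online form, whenever the sample covariance has an admissible limit. If $p=1$, or if a bound on the condition number of $G$ is known, the auxiliary states can be dropped and the system is Hebbian (Theorem 4).

The convergence theorem requires no independence, mixing or boundedness of the samples. Unlike [7] and [8], it gives no finite-sample rate.

The following notation is used. The joint covariance is $\Sigma=F+G$, and $\rho_{m+1}=0$. The Euclidean norm is $|\cdot|$, and the norm of a matrix is its spectral norm. A matrix is Hurwitz if all its eigenvalues have negative real parts. A null set is a set of Lebesgue measure zero.

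## 2 Preliminary Results

### 2.1 Learning Rules and Their Stability

Data are *admissible* if $\Sigma$ is positive definite and $\rho_1>\dots>\rho_p>\rho_{p+1}$.

A state $\theta=(x,y,z)$ ranges over an open subset of $\mathbb R^{n\times p}\times\mathbb R^{m\times p}\times\mathbb R^q$. The entries of $z$ are the *auxiliary states*. A state is *correct* if, for each $j$, the columns $x_j,y_j$ are multiples of the $j$th canonical vectors and $x_j^TAy_j>0$.

An equilibrium is *exponentially stable* if its Jacobian is Hurwitz. A system is *selective* for a class of admissible data if, for every member of the class, it has a correct equilibrium, and an equilibrium is exponentially stable exactly when it is correct. Sanger's rule has the corresponding property for principal components.

The outputs of the network are $o=(x^TU,y^TV)$. A *Hebbian rule* is a single-sample rule whose mean system is
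$$\dot x=E\{U\phi_1^T+xN_1\},\qquad \dot y=E\{V\phi_2^T+yN_2\},\qquad \dot z=E\{g\},\tag{1}$$
where $\phi_i\in\mathbb R^p$, $N_i\in\mathbb R^{p\times p}$ and $g\in\mathbb R^q$ are arbitrary $C^1$ functions of $(\theta,o)$. The number $q$ is unrestricted, so $z$ may hold multipliers, lateral weights and output statistics.

A system is *covariance-linear* if it has the form
$$\dot x=AyM_1+BxM_2+xN_1,\qquad \dot y=A^TxM_3+CyM_4+yN_2,\qquad \dot z=g.\tag{2}$$
Here the $M_i$ are $C^1$ functions of $\theta$. The terms $N_1,N_2,g$ are affine in
$$(x^TAy,\ x^TBx,\ y^TCy,\ \operatorname{tr}B,\ \operatorname{tr}C),$$
with coefficients that are $C^1$ in $\theta$. Every such system is the mean of a single-sample rule. It is Hebbian when the two traces are absent.

One elementary fact will be used twice. If a real matrix $J$ satisfies $\det(-J)<0$, then $J$ has a positive eigenvalue, because $\det(sI-J)\to+\infty$ as $s\to+\infty$.

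### 2.2 Limit Sets

The next statement is a simple case of the theory of asymptotic pseudotrajectories [13].

**Theorem 1.** *Let $\Psi$ be a continuous self-map of a compact metric space. Let $\operatorname{dist}(\zeta_{i+1},\Psi(\zeta_i))\to0$, and let $L$ be the set of limit points of $(\zeta_i)$. Then $\Psi(L)=L$. If $h$ is continuous near $L$ and $\Psi$ maps $L\cap\{h\ge c\}$ into $\{h>c\}$, then either $h>c$ on $L$ or $h<c$ on $L$.*

**Proof.** Subsequential limits of $\zeta_{i-1},\zeta_i,\zeta_{i+1}$ give $\Psi(L)=L$.

Suppose that $L$ meets $\{h\ge c\}$. Then it meets $\{h>c\}$, so $h(\zeta_i)>c$ infinitely often. If $h(\zeta_i)\ge c>h(\zeta_{i+1})$ held infinitely often, some $\zeta\in L$ would satisfy $h(\zeta)\ge c\ge h(\Psi(\zeta))$, which is excluded. Hence $h\ge c$ on $L$, and $L=\Psi(L)\subset\{h>c\}$. ∎

## 3 Obstructions for Single-Sample Systems

The difficulty is caused by an input coordinate of large variance that is a noisy copy of a leading variate.

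Let $p\ge2$ and $m\ge2p+1$. Fix $R=\operatorname{diag}(\rho_1,\dots,\rho_p)$ with $1>\rho_1>\dots>\rho_p>0$, and choose $c\in(0,1)$ so that
$$\rho_p<\lambda:=c^2\rho_1<\rho_{p-1}.$$
Let $(a,b)\in\mathbb R^{2p}$ be uniform on a centered solid ellipsoid, with $E\{aa^T\}=E\{bb^T\}=I$ and $E\{ab^T\}=R$. Let $s_1,\dots,s_4$ be vectors of independent random signs, independent of $(a,b)$. For $\tau>0$, let $P_\tau$ be the law of
$$U=\begin{bmatrix}a\\ \tau(ca+\sqrt{1-c^2}\,s_1)\\ s_2\end{bmatrix},\qquad V=\begin{bmatrix}b\\ \tau(cb+\sqrt{1-c^2}\,s_3)\\ s_4\end{bmatrix}.\tag{3}$$
Each $P_\tau$ is bounded and admissible. Its nonzero canonical correlations are $\rho_1,\dots,\rho_p$, and the corresponding canonical vectors are the first $p$ coordinate vectors.

**Theorem 2.** *Let $p\ge2$ and $m\ge2p+1$. Every Hebbian rule has at least one of the following properties.*

*(a) For some bounded admissible distribution, it has an exponentially stable equilibrium at which $x$ or $y$ fails to span the leading canonical subspace.*

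*(b) Every equilibrium that is exponentially stable under some $P_{\tau_0}$ is an equilibrium under all $P_\tau$, and its Jacobian has an eigenvalue with positive real part for all large $\tau$.*

*In particular, no Hebbian rule is selective for all bounded admissible distributions. If the rule is polynomial in $o$ and rational in $\theta$, then (b) implies that for large $\tau$ it has no exponentially stable equilibrium at all.*

**Proof.** Assume that (a) fails, and let $\theta$ be an exponentially stable equilibrium under $P_{\tau_0}$. Then
$$x=\begin{bmatrix}X\\0\end{bmatrix},\qquad y=\begin{bmatrix}Y\\0\end{bmatrix}$$
with $X,Y$ invertible, and $o=(X^Ta,Y^Tb)$.

*Step 1: the Hebbian terms are affine.* Let $\chi$ be a bounded function of $(a,b)$ orthogonal to $1,a,b$. Add $\delta\chi$ to the last coordinate of $U$. The data remain admissible, with the same leading canonical subspaces.

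By the implicit function theorem, there are exponentially stable equilibria $\theta_\delta\to\theta$ as $\delta\to0$. Since (a) fails, their weight matrices again vanish below row $p$. The last row of $\dot x=0$ therefore reads
$$\delta\,E\{\chi\,\phi_1(\theta_\delta,o)^T\}=0.$$
Dividing by $\delta$ and passing to the limit gives $E\{\chi\,\phi_1(\theta,o)\}=0$.

Take for $\chi$ the residual of a component of $\phi_1(\theta,o)$ after affine regression on $(a,b)$. It follows that $\phi_1(\theta,\cdot)$ is affine on the support of $o$. The same holds for $\phi_2$. On this solid ellipsoid, for some constant matrices $M_i$,
$$\phi_1^T=V^TyM_1+U^TxM_2+\text{const},\qquad \phi_2^T=U^TxM_3+V^TyM_4+\text{const}.$$

*Step 2: the equilibrium equations.* Under $P_\tau$, rows $p+1,\dots,2p$ of $\dot x=0$ and $\dot y=0$ are equivalent to
$$RYM_1+XM_2=0,\qquad RXM_3+YM_4=0.\tag{4}$$
The first $p$ rows then say that $E\{N_1\}=E\{N_2\}=0$, and the remaining rows vanish identically. Neither these conditions nor $E\{g\}=0$ involves $\tau$. Hence $\theta$ is an equilibrium for every $\tau$.

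*Step 3: the Jacobian.* Denote it by $J_\tau$. The linearized equation for $x$ is
$$\delta\dot x=A\,\delta y\,M_1+B\,\delta x\,M_2+E\{U(\partial_\theta\phi_1\,\delta\theta)^T\}+x\,E\{\delta N_1\}.\tag{5}$$
The last row $\xi$ of $\delta x$ satisfies the closed equation $\dot\xi=\xi M_2$. Since $J_{\tau_0}$ is Hurwitz, so is $M_2$. Likewise $M_4$ is Hurwitz.

The last two terms of (5), and the linearized equation for $z$, are $O(\tau)$. Thus $\tau^{-2}J_\tau$ has a limit, which comes only from the first two terms and their counterparts for $y$. In this limit, rows $p+1$ of $\delta x$ and $\delta y$ form a closed subsystem with matrix
$$M=\begin{bmatrix}M_2&\lambda M_3\\ \lambda M_1&M_4\end{bmatrix}
=\begin{bmatrix}I&-\lambda X^{-1}R^{-1}Y\\ -\lambda Y^{-1}R^{-1}X&I\end{bmatrix}\begin{bmatrix}M_2&0\\0&M_4\end{bmatrix},$$
where (4) was used. Consequently
$$\det(-M)=\det(-M_2)\det(-M_4)\prod_{j=1}^p\Big(1-\frac{\lambda^2}{\rho_j^2}\Big)<0.$$
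So $M$ has a positive eigenvalue, and (b) follows by continuity of eigenvalues.

A state that is correct under one $P_\tau$ is correct under all of them. Hence (a) and (b) each contradict selectivity.

For a rule that is polynomial in $o$ and rational in $\theta$, the common equilibria of all $P_\tau$ are described by polynomial equations. Only finitely many of them are isolated. Under (b), every equilibrium that is exponentially stable for some $\tau$ is one of these isolated points. All of them are unstable when $\tau$ is large. ∎

**Remark 1:** When $\phi_1,\phi_2$ are linear in the outputs, as in [11], Step 1 is unnecessary. Steps 2 and 3 then apply to any equilibrium spanning the leading canonical subspaces, isolated or not. Either the linearized error in the last rows is not damped for any $\tau$, or the equilibrium is unstable for large $\tau$.

### 3.1 Systems That Measure the Input Power

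A Hebbian rule at a correct state cannot detect $\tau$, since the law of its outputs does not depend on $\tau$. The traces in (2) reveal it. Using this information requires memory.

**Theorem 3.** *Let $p<m$. If a covariance-linear system is selective for all admissible data, then $q\ge p-1$.*

**Proof.** Fix a correct equilibrium $\theta$ for an admissible $\Sigma_0$, and regard the equilibrium equations as conditions on $\Sigma$.

Let $x_\perp,y_\perp$ be orthonormal bases of the orthogonal complements of the ranges of $x,y$. Linear coordinates for $\Sigma$ are given by

- the $2p\times2p$ output covariance $S$;
- the matrices $D_x=x_\perp^T[Ay,\ Bx]$ and $D_y=y_\perp^T[A^Tx,\ Cy]$;
- the blocks $\tilde A=x_\perp^TAy_\perp$, $\tilde B=x_\perp^TBx_\perp$ and $\tilde C=y_\perp^TCy_\perp$.

Put $t_B=\operatorname{tr}\tilde B$ and $t_C=\operatorname{tr}\tilde C$. The equilibrium equations split into two groups. The first is
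$$D_x\begin{bmatrix}M_1\\M_2\end{bmatrix}=0,\qquad D_y\begin{bmatrix}M_3\\M_4\end{bmatrix}=0.\tag{6}$$
The second consists of $x^T\dot x=0$, $y^T\dot y=0$ and $g=0$. These are $2p^2+q$ affine equations in $(S,t_B,t_C)$. Their solution set $\mathcal Q$ has dimension at least $p+2-q$.

For solutions $\Sigma$ near $\Sigma_0$, the equilibrium $\theta$ is still exponentially stable, and hence correct. Thus the blocks of $S$ are diagonal, and
$$Ay=Bx\,\alpha(S),\qquad A^Tx=Cy\,\beta(S).$$
Here $\alpha=(x^TBx)^{-1}x^TAy$ and $\beta=(y^TCy)^{-1}y^TA^Tx$ are positive diagonal matrices with $\alpha_j\beta_j=\rho_j^2$.

The solutions of (6) can be varied independently of $S$. So the left null space of $\begin{bmatrix}M_1\\M_2\end{bmatrix}$ lies in $\{(v\alpha(S),v):v\in\mathbb R^{1\times p}\}$. It has dimension at least $p$, so the two spaces coincide. The same argument applies to $\beta$. Therefore $\alpha,\beta$ do not vary with $S$, the matrices $M_1,M_3$ are invertible, and
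$$M_2=-\alpha M_1,\qquad M_4=-\beta M_3.$$
It follows that, throughout the affine space $\mathcal Q$,
$$x^TBx=\operatorname{diag}(\sigma),\qquad x^TAy=\operatorname{diag}(\sigma)\alpha,\qquad y^TCy=\operatorname{diag}(\sigma)\alpha\beta^{-1}$$
for some $\sigma\in\mathbb R^p$. The equations $x^T\dot x=y^T\dot y=0$ then give $N_1=N_2=0$ on $\mathcal Q$.

Suppose that $q\le p-2$, so that $\dim\mathcal Q\ge4$. Through the point given by $\Sigma_0$ there is a line in $\mathcal Q$ on which $\sigma_p,t_B,t_C$ are constant. Follow it, in a suitable direction, until some $\sigma_i$ with $i<p$ first reaches zero.

At each earlier point of this segment, and for any $c\in[0,1)$, define data as follows. Give the outputs covariance $S$. Take independent white noise vectors of dimensions $n-p$ and $m-p$. In each, replace the first entry $s$ by $c\hat o_i+\sqrt{1-c^2}\,s$, where $\hat o_i$ is the standardized $i$th output of the same set. Scale the two vectors to have total variances $t_B,t_C$, and use them as $x_\perp^TU$ and $y_\perp^TV$.

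These data are admissible and $\theta$ is correct for them. Both groups of equilibrium equations hold. By selectivity, the Jacobian is Hurwitz.

As $\sigma_i\to0$, the matrices $D_x,D_y$ tend to zero, while $\tilde A,\tilde B,\tilde C$ stay fixed. In the limiting Jacobian, $\xi_x=x_\perp^T\delta x$ and $\xi_y=y_\perp^T\delta y$ satisfy the closed system
$$\dot\xi_x=(\tilde A\xi_y-\tilde B\xi_x\alpha)M_1,\qquad \dot\xi_y=(\tilde A^T\xi_x-\tilde C\xi_y\beta)M_3.$$
Here $\tilde B,\tilde C$ are multiples of the identity. Only the first entry of $\tilde A$ can be nonzero, and it corresponds to a correlation $\lambda=c^2\rho_i$. Computing column by column, the determinant of this system is
$$\prod_{j=1}^p(1-\lambda^2/\rho_j^2)$$
times a nonzero constant independent of $\lambda$.

This takes both signs on $0\le\lambda<\rho_i$. For some $c$, the limiting Jacobian therefore has a positive eigenvalue. That is impossible for a limit of Hurwitz matrices. ∎

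## 4 A Globally Convergent Sanger's Type System

Unit $j$ of the proposed system carries a unit vector $u_j\in\mathbb R^{n+m}$ and a shift $\mu_j\in[-1,1]$. With
$$K_j=F-\mu_jG-\sum_{i<j}\gamma_{ij}u_iu_i^TG,$$
the equations are
$$\dot u_j=K_ju_j-(u_j^TK_ju_j)u_j,\qquad \dot\mu_j=u_j^T(F-\mu_jG)u_j.\tag{7}$$
Two choices of gains are considered. The *fixed gains* are
$$\gamma_{ij}=\gamma\ge40\kappa^2,\tag{8}$$
where $\kappa$ is the condition number of $G$. The *adaptive gains* use positive states $z_1,\dots,z_{p-1}$:
$$\gamma_{ij}=40z_i(z_1+\dots+z_{j-1}),\qquad \dot z_i=\operatorname{tr}G-z_i\,u_i^TGu_i.\tag{9}$$
For $p=1$ there are no gains.

The shifts need no separate storage. As in [14], an eigenvalue can be encoded in the length of a weight vector. With $w_j=(x_j,y_j)=\exp(\mu_j)u_j$, System (7) becomes
$$\dot w_j=Fw_j-\log|w_j|\,Gw_j-(I-u_ju_j^T)\sum_{i<j}\gamma_{ij}u_i\,(u_i^TGw_j)\tag{10}$$
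on the region $|\log|w_j||<1$. This is covariance-linear, with $q=p-1$ under (9). Under (8) it is Hebbian, with $q=0$.

For the online form, let $F_k,G_k,\Sigma_k$ be formed from the outer products of the single sample $(U_k,V_k)$. Fix any $\eta_0>0$. At step $k$, unit $j$ uses the old values of the earlier units and performs
$$\begin{aligned}
\eta&=\Big[k/\eta_0+\Big(4+2\sum_{i<j}\gamma_{ij}\Big)\operatorname{tr}G_k\Big]^{-1},\\
\mu_j^+&=\mu_j+\eta\,u_j^T(F_k-\mu_jG_k)u_j,\\
z_j^+&=z_j+\eta\,(\operatorname{tr}G_k-z_j\,u_j^TG_ku_j)\qquad\text{(if $z_j$ is present)},\\
\tilde u_j&=u_j+\eta\Big(F_k-\mu_j^+G_k-\sum_{i<j}\gamma_{ij}u_iu_i^TG_k\Big)u_j,\qquad u_j^+=\tilde u_j/|\tilde u_j|.
\end{aligned}\tag{11}$$
Since $G_k$ has rank at most two, running sums over $i$ give a cost of $O((n+m)p)$ per sample.

**Theorem 4.** *Let $\Sigma$ be admissible, let $1\le p\le m$, and use the gains (8) or (9).*

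1. *From almost every initial state of (7), $\mu_j\to\rho_j$, and $u_j$ converges to a unit eigenvector of $(F,G)$ for $\rho_j$, for every $j\le p$.*
2. *For every sequence of samples with $N^{-1}\sum_{k\le N}\Sigma_k\to\Sigma$, the same holds for (11). The exceptional null set may depend on the sequence.*
3. *System (10) is selective for all admissible data under (9), and for all admissible data satisfying $40\kappa^2\le\gamma$ under (8).*

### 4.1 Convergence Properties of (7) and (11)

**Proof of Theorem 4.** The inequalities $-G_k\preceq F_k\preceq G_k$ and the choice of $\eta$ keep $|\mu_j|\le1$ and $z_j>0$. The matrix multiplying $u_j$ in the last line of (11) is within $1/2$ of the identity. Each update of $(u_j,\mu_j)$ is therefore a diffeomorphism onto its image: an affine change of $\mu_j$ followed by a projective change of $u_j$.

The proof is by induction on $j$. Fix trajectories of the earlier units that converge as claimed, with $z_i\to\operatorname{tr}G/(u_i^TGu_i)$ under (9). By Fubini's theorem, it suffices to treat almost every initial value of $(u_j,\mu_j)$.

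*Step 1: the limiting system.* Divide the data by $\|G\|$ under (8), or by $\operatorname{tr}G$ under (9). This only rescales time and the step sizes, and it gives $\|G\|\le1$.

Let $W=[v_1,\dots,v_{j-1}]$ contain the earlier eigenvectors, with $W^TGW=I$. Put $Z=\kappa$ under (8) and $Z=\sum_{i<j}|v_i|^2$ under (9). In the latter case $z_i\to|v_i|^2$. In both cases $Z\ge1$, $\|W\|^2\le Z$, and the limit of $K_j$ at shift $\mu$ is
$$K(\mu)=H-W\Gamma W^TG,\qquad H=F-\mu G,$$
with $\Gamma$ diagonal and $\Gamma\succeq\Gamma_0I$, where $\Gamma_0=40Z$. For $j=1$, the matrix $W$ is empty and one may take $Z=1$.

Write $u_j=u=w/|w|$, where $w$ is left unnormalized. The limiting system is
$$\dot w=K(\mu)w,\qquad \dot\mu=w^THw/|w|^2.\tag{12}$$
Let $\Psi$ be its time-one map. For (7), the maps $\Psi_i$ describing unit $j$ over $[i,i+1]$ converge to $\Psi$ in $C^1$ on compact sets. For (11), the same holds over suitable blocks of steps, by Theorem 5 (see Appendix). That theorem applies because $\Sigma_k=o(k)$ and the earlier units converge. Let $L$ be the set of limit points of $(u,\mu)$ at the ends of these intervals or blocks.

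Let $\Pi$ be the orthogonal projector onto the complement of the range of $W$. Use the linear coordinates
$$\omega=\Pi w,\qquad e=W^TGw.$$
With $T=I-WW^TG$, one has $w=T\omega+We$. Since $\|GW\|\le1$,
$$\max(|\omega|,|e|)\le|w|\le3\sqrt Z\max(|\omega|,|e|).\tag{13}$$

Put $\bar H=T^THT$, $\bar G=T^TGT$, $r=\bar H\omega$ and $\Delta=\operatorname{diag}(\rho_i-\mu)_{i<j}$. Then
$$0\preceq\bar G\preceq I,\qquad -2\bar G\preceq\bar H\preceq2\bar G,\qquad \|\Delta\|\le2,$$
and $\bar G$ is positive definite on the range of $\Pi$. From $HW=GW\Delta$ it follows that
$$\Pi r=r,\qquad Hw=r+GW\Delta e,\qquad w^THw=\omega^T\bar H\omega+e^T\Delta e.$$
Hence (12) implies
$$|\dot\omega-r|\le2|e|,\qquad |\dot e+\Gamma e|\le|r|+2|e|,\qquad |r|\le2|\omega|.\tag{14}$$

*Step 2: the limit set.* By (14), the logarithmic derivative of $|e|$ is at most $4-\Gamma_0$ where $|e|\ge|\omega|$. That of $|\omega|$ is at least $-4$ where $|e|\le|\omega|$. So the flow carries the cone $|e|\le|\omega|$ into its interior. By Theorem 1, $L$ lies either in $\{|e|>|\omega|\}$ or in $\{|e|<|\omega|\}$. The first case is treated in Step 4.

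Inside the cone, define
$$\ell=\frac{\omega^T\bar H\omega}{|\omega|^2},\qquad b=\frac{\omega^T\bar G\omega}{|\omega|^2},\qquad \nu=\frac{|e|^2}{|\omega|^2},\qquad \epsilon=\frac{|\omega|^2}{|w|^2},\qquad h=\ell-2\nu.$$
Then $0<b\le1$, $|\ell|\le2b$, $1/(9Z)\le\epsilon\le1$, and
$$\epsilon h\le\dot\mu\le\epsilon(h+4\nu).\tag{15}$$
Evaluate at a representative with $|\omega|=1$, and put $s=r-\ell\omega$. From (14),
$$\dot\ell\ge2|s|^2-4|s||e|-b\dot\mu,\qquad \dot\nu\le-2(\Gamma_0-6)\nu+2|e|(|s|+|\ell|).$$
Together with (15), these give
$$\dot h\ge2|s|^2-8|s||e|-4|e||\ell|+(4\Gamma_0-28)\nu-\epsilon bh.$$
Now use
$$8|s||e|\le|s|^2+16\nu,\qquad 4|e||\ell|\le2\Gamma_0\nu+2\ell^2/\Gamma_0,\qquad \ell^2\le2b|h|+4\nu.$$
It follows that
$$\dot h\ge|s|^2+(2\Gamma_0-45)\nu+\Big(\epsilon-\frac4{\Gamma_0}\Big)b|h|\qquad\text{whenever }h\le0.\tag{16}$$
Both coefficients are positive, since $\Gamma_0=40Z$.

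Thus $h$ increases strictly while it is negative, and $\{h\ge0\}$ is forward invariant. Suppose that $L$ lies in the cone. A negative minimum of $h$ on $L$ would contradict $\Psi(L)=L$, so $h\ge0$ on $L$.

By (15), $\mu$ is nondecreasing on solutions starting in $L$. If it is constant on a time interval, then $h=0$ there, and (16) forces $s=0$, $e=0$ and $\ell=0$. In that case $Hw=0$, so $\mu$ is an eigenvalue of the pencil.

Theorem 1 therefore applies to the function $\mu$ at every level that is not an eigenvalue. It follows that $\mu$ has a single value $\lambda$ on $L$, and that
$$L\subset\mathcal E_\lambda=\{(u,\lambda):\ |u|=1,\ Fu=\lambda Gu,\ W^TGu=0\}.\tag{17}$$
Necessarily $\lambda\le\rho_j$.

*Step 3: linearization.* Fix $\mu=\lambda$, and let $Q(w)=\omega^T\bar H\omega-2|e|^2$. Along $\dot w=K(\lambda)w$, (14) gives
$$\dot Q\ge2|r|^2-8|r||e|+(4\Gamma_0-8)|e|^2\ge|r|^2+|e|^2.\tag{18}$$

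If $\lambda=\rho_j$, then $Q\le0$. Both $Q$ and the right side of (18) vanish exactly on $\mathbb Rv_j$. Hence $K(\rho_j)$ induces a Hurwitz map on the quotient by $\mathbb Rv_j$.

If $\lambda<\rho_j$, then $Q(v_j)>0$. Also $Q$ is bounded above by a constant multiple of $|r|^2$. By (18), $Q$ grows exponentially on the solution starting at $v_j$. Hence $K(\lambda)$ has an eigenvalue with positive real part.

*Step 4: limit sets outside the cone.* The unwanted limit sets will be excluded by Theorem 6 (see Appendix). For two solutions of (12), with $H'=F-\mu'G$,
$$\begin{aligned}
\frac d{dt}(w-w')&=K(\mu')(w-w')-(\mu-\mu')Gw,\\
\frac d{dt}|\mu-\mu'|&\le|(u-u')^TH'(u+u')|\le4|w-w'|/|w|.
\end{aligned}\tag{19}$$
The last bound uses $\|H'\|\le2$ and $|u-u'||u+u'|=2\sin\angle(w,w')$. Derivatives of norms are taken from the right.

Let $\mathcal R$ consist of the states whose solutions satisfy $|e|\ge|\omega|$ on $[0,1]$. If $L\subset\{|e|>|\omega|\}$, all late iterates lie in $\mathcal R$. For two solutions starting in $\mathcal R$, set
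$$d_1=|\omega-\omega'|,\qquad d_2=\max\big(|e-e'|,\ |e||\mu-\mu'|\big).$$
Here $|Gw|\le(w^TGw)^{1/2}\le2|e|$. While $d_2\le d_1$, (13), (14) and (19) yield
$$\begin{aligned}
\dot d_1&\ge-6d_1,\\
\tfrac d{dt}|e-e'|&\le-\Gamma_0|e-e'|+6d_1,\\
\tfrac d{dt}\big(|e||\mu-\mu'|\big)&\le(4-\Gamma_0)|e||\mu-\mu'|+12\sqrt Z\,d_1.
\end{aligned}$$
So $\log(d_2/d_1)$ decreases at rate at least $6$ while $1/2\le d_2/d_1\le1$. If $d_2(0)\le d_1(0)$, then
$$d_1(1)\ge\exp(-6)\,d_1(0),\qquad d_2(1)\le d_1(1)/2.$$
Meanwhile the norm $\max(|\omega|,|e|)=|e|$ is multiplied by at most $\exp(-36)$.

Theorem 6 shows that the states remaining in $\mathcal R$ from any given late stage form a null set. Their preimages under the earlier steps are also null.

*Step 5: wrong eigenvalues.* Suppose that (17) holds with $\lambda<\rho_j$. The eigenvalue may be multiple.

Let $E_1$ be the spectral subspace of $K=K(\lambda)$ for the open right half-plane, and let $E_2$ be the complementary spectral subspace. By Step 3, $E_1\ne0$. Choose norms and numbers $1<\chi_0'<\chi_1'$ such that $\exp(K)$ expands $E_1$ by at least $\chi_1'$ and $E_2$ by at most $\chi_0'$. Define $d_1,d_2$ as in Theorem 6, with $\|w\|_*=N|w|$ and $N\ge1$.

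Let $\mathcal R$ be the closed $\delta$-neighborhood of $\mathcal E_\lambda$ in the variables $(u,\mu)$. On solutions starting there, $|\mu-\lambda|$, $|Ku|$ and $|Hu|$ are $O(\delta)$ for $0\le t\le1$. Put $\upsilon=|w||\mu-\mu'|$. The first line of (19) and the middle expression in its second line give
$$\tfrac d{dt}(w-w')=K(w-w')+O(\delta|w-w'|+\upsilon),\qquad \dot\upsilon\le O(\delta)(\upsilon+|w-w'|).$$
If $d_2\le d_1$ initially, Gronwall's inequality shows that at time one
$$w^+-w'^+=\exp(K)(w-w')+O(\delta+1/N)\,d_1,\qquad N\upsilon^+\le(1+O(N\delta))\,d_1.$$
Also $|w^+|\le(1+O(\delta))|w|$. The implied constants do not depend on $N$ or $\delta$.

Taking $N$ large and then $\delta$ small verifies the hypotheses of Theorem 6. There are finitely many values of $\lambda$, so this case also arises only from a null set.

*Step 6: conclusion.* For almost every initial value, $L\subset\mathcal E_{\rho_j}$. This set consists of two fixed points of $\Psi$. Consecutive block iterates therefore approach each other, and they converge to one of the two points. The intermediate states have the same limit.

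Under (9), the block maps for $z_j$ are affine and converge to a contraction with fixed point $\operatorname{tr}G/(u_j^TGu_j)$. So $z_j$ converges to this value. This completes the induction and proves parts 1 and 2.

At a correct state, $u_i^TGu_j=0$ for $i\ne j$. A correct equilibrium thus has $Fu_j=\mu_jGu_j$ and $\mu_j=\rho_j$. Its Jacobian is block triangular in the order $\mu_1,u_1,z_1,\mu_2,\dots$. The diagonal entries for $\mu_j$ and $z_j$ equal $-u_j^TGu_j$, and the block for $u_j$ is the Hurwitz quotient map of Step 3. Hence the equilibrium is exponentially stable.

Conversely, an exponentially stable equilibrium attracts an open set, so it is correct by part 1. This proves part 3. ∎

**Remark 2:** By the ergodic theorem and Fubini's theorem, (11) converges almost surely for every zero-mean stationary ergodic source with admissible covariance. The initial state need only have a density and be independent of the source.

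**Remark 3:** Parts 1 and 2 use only the inequalities $-G_k\preceq F_k\preceq G_k$, convergence of the averages, $G\succ0$, and simplicity of the first $p$ eigenvalues. They therefore hold for every symmetric generalized eigenproblem with these properties.

## 5 Conclusion

The passage from one canonical pair to two changes what a single-sample rule can do. One pair is learned by a Hebbian system that needs no information about the data. For $p\ge2$ and $m\ge2p+1$, a selective Hebbian system exists for each bound on the condition number, but none serves all bounded admissible data. For $p<m$, the least number of auxiliary states in a covariance-linear system that is selective for all admissible data is exactly $p-1$.

The lower bounds concern time-invariant systems of the forms (1) and (2), and exponential stability. They do not cover additional neurons, auxiliary weight vectors driven by the input, or gains that increase with time. The gains (8) and (9) have not been optimized, and finite-sample rates for (11) remain to be established.

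## 6 Appendix

Two auxiliary results are proved here. The first is a differentiable form of the averaging argument of Kushner and Clark [15]. The second adapts the classical Hadamard–Perron cone argument to homogeneous maps.

**Theorem 5.** *Let $\Sigma_k\succeq0$, $N^{-1}\sum_{k\le N}\Sigma_k\to\Sigma$ and $k\eta_k\to\eta_0>0$. Put $k_i=\lceil\exp(i/\eta_0)\rceil$. Consider*
$$\zeta_{k+1}=\zeta_k+\eta_k\big[f(\zeta_k,\Sigma_k)+\operatorname{tr}(\Sigma_k)\,\varepsilon_k(\zeta_k)\big],$$
*where $f$ is smooth in $\zeta$ and linear in $\Sigma$, and $\varepsilon_k\to0$ in $C^1$ on compact sets. Take any compact set from which the solutions of $\dot\zeta=f(\zeta,\Sigma)$ exist on $[0,1]$. On this set, the maps $\zeta_{k_i}\mapsto\zeta_{k_{i+1}}$ converge in $C^1$ to the time-one map. The intermediate iterates approach the corresponding solutions uniformly.*

**Proof.** Since $\sum_{k\le N}(\Sigma_k-\Sigma)=o(N)$, summation by parts gives
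$$\sum_{k'\le k<k''}\frac{\Sigma_k}{k}=\log(k''/k')\,\Sigma+o(1),$$
uniformly for $k_i\le k'<k''\le k_{i+1}$. Taking traces shows that the sums of $\|\Sigma_k\|/k$ over a block are bounded. So $\eta_k$ may be replaced by $\eta_0/k$, with error $o(1)$.

Divide the block into $J$ pieces of duration $1/J+o(1)$ in the time $\eta_0\log k$. While the iterates stay in a fixed compact neighborhood of the solutions, they move by $O(1/J)+o(1)$ on each piece. By linearity in $\Sigma$, the increment over a piece is
$$J^{-1}f(\zeta,\Sigma)+O(J^{-2})+o(1).$$
Gronwall's inequality bounds the total error by $O(1/J)+o(1)$, which also keeps the iterates in that neighborhood. Let $i\to\infty$ and then $J\to\infty$.

This argument used only uniform smallness of $\varepsilon_k$. The pair consisting of $\zeta_k$ and its derivative with respect to $\zeta_{k_i}$ obeys a recursion of the same form, so the derivatives converge as well. ∎

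For the next result, let $\mathbb R^d=E_1\oplus E_2$ with $d\ge2$ and $E_1\ne0$. Let $|\cdot|_1,|\cdot|_2$ be norms of the two components, and let $\|\cdot\|_*$ be a norm on $\mathbb R^d$. For two states in $(\mathbb R^d\setminus\{0\})\times[-1,1]$, define
$$d_1=|w-w'|_1,\qquad d_2=\max\big(|w-w'|_2,\ \|w\|_*|\mu-\mu'|\big).$$

**Theorem 6.** *Let $\Psi_i$ and $\Psi$ be $C^1$ self-maps of this space that commute with positive scaling of $w$, and let $\Psi_i\to\Psi$ in $C^1$ on compact sets. Let $\mathcal R$ be closed and invariant under this scaling. Suppose that $0<\chi_0<\chi_1$ and $\vartheta<1$, and that the images under $\Psi$ of states in $\mathcal R$ satisfy*
$$\|w^+\|_*\le\chi_0\|w\|_*,\qquad d_2\le d_1\ \Longrightarrow\ d_1^+\ge\chi_1d_1\ \text{ and }\ d_2^+\le\vartheta d_1^+.$$
*Then, for every sufficiently large $I$, the states whose orbits under $\Psi_I,\Psi_{I+1},\dots$ stay in $\mathcal R$ form a null set. So do their normalizations $(w/|w|,\mu)$.*

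**Proof.** By homogeneity and $C^1$ convergence, replacing $\Psi$ by $\Psi_i$ changes

- $w^+$ by $o(1)\,|w|$;
- $w^+-w'^+$ by $o(1)\,(|w-w'|+|w||\mu-\mu'|)$;
- $\mu^+-\mu'^+$ by $o(1)\,(|w-w'|/|w|+|\mu-\mu'|)$.

So $d_1^+$ and $d_2^+$ change by $o(1)(d_1+d_2)$. For all large $i$, the hypotheses hold for $\Psi_i$ with slightly altered constants, still satisfying $\chi_0<\chi_1$ and $\vartheta<1$.

Take two states whose orbits stay in $\mathcal R$ and which have the same $\mu$ and the same $E_2$-component. Then $d_2=0$ initially, so $d_2\le d_1$ at all later stages. After $l$ steps, $d_1$ is at least $\chi_1^l$ times its initial value, while both vectors are $O(\chi_0^l)$. The two states must therefore coincide.

The set in question is closed and meets each translate of $E_1$ at most once. By Fubini's theorem it is null. It is invariant under scaling, so its normalization is null too. ∎
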